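# Convergence of Spectral Partitions for Parallel MCMC via Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basse, Pillai and Smith (2016) parallelize Markov chain Monte Carlo by running one chain in each cell of a partition learned by spectral clustering. Their main theorem says that the learned partitions converge. It is derived from the stability theory of clustering, which in turn rests on the convergence theory of random graph Laplacians. We give a short direct proof that uses neither. Sorting the sample turns the similarity matrix into a kernel on the unit square, and the convergence of this kernel follows from the joint law of just two sample points. Compactness does the rest. The proof needs no continuity of the proposal density, no eigengap, and no growth condition linking the subsample size to the run length.

**Keywords:** MCMC; spectral clustering; consistency.

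## 1 Introduction

Markov chain Monte Carlo (MCMC) can be spread over several cores by cutting the state space into cells and giving each core one cell. Basse, Pillai and Smith (2016), henceforth BPS, learn the cells by applying spectral clustering to a subsample of earlier output. Their Theorem 5.3 justifies this: the learned partition converges in probability to the partition defined by a limiting Laplacian, provided the latter is unique.

BPS present this as a corollary of Theorem 16 of Ben-David, von Luxburg and Pál (2006), a stability theorem for independent samples that itself relies on the convergence of Laplacian eigenvectors. They assume that the subsample size $N$ and run length $T$ satisfy $N^{2+2\gamma}/T\to0$. The details are deferred to a supplement that we have not seen, so our comparison is with the route announced in their text.

Earlier work on the convergence of eigenvalues and eigenvectors falls into four groups.

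- (i) *Uniform* methods combine empirical process bounds with collectively compact convergence of operators. Von Luxburg, Belkin and Bousquet (2008) treat continuous kernels, and Dias (2026) treats kernels with an integrated modulus of continuity.
- (ii) *Hilbert space* methods use finite-rank expansions or reproducing kernels (Koltchinskii and Giné, 2000; Rosasco, Belkin and De Vito, 2010). Adamczak and Bednorz (2013) obtain convergence of spectra for Markov samples.
- (iii) *Transport* methods move the sample problem onto the population space. García Trillos and Slepčev (2015) use them for kernels with shrinking bandwidth.
- (iv) *Graph limit* methods view a matrix as a function on $[0,1]^2$. Borgs et al. (2014, Theorem 2.14(a)) prove its $L^1$ convergence for independent samples. Diao et al. (2016) prove that normalized spectral clustering is continuous in the cut norm under suitable assumptions.

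### 1.1 Our Contributions

We prove the whole theorem, from the Markov chains to the final partition, with four short lemmas. Three things make the argument simpler.

1. The subsample is never compared with an independent sample. Only one pair of its points needs to be nearly independent.
2. All operators act on one space and converge in norm. We need no uniform law of large numbers, collectively compact convergence or spectral projections.
3. One subsequence handles the eigenvectors, their extension off the sample and the $k$-means centers together, so repeated eigenvalues need no separate treatment.

The closest earlier work is in groups (iii) and (iv), and we borrow from it. Sorting a sample is a standard device for graph limits. Pulling eigenvectors back along a transport map is as in García Trillos and Slepčev, and treating consistency as deterministic continuity is as in Diao et al. The compactness argument for $k$-means goes back to Pollard (1981); see Groisman et al. (2026) for a recent version. Lemma A.3 is classical (Graf and Luschgy, 2000, Section 4) and is reproved here. What we add is the reduction to two sample points and the assembly of these ideas into a short, complete proof.

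## 2 Intuition Behind Sorting

Suppose that $Y_1,\dots,Y_N$ are spread roughly uniformly over $[0,1]$. Sort them, and let $\tau$ map the $j$th of $N$ equal subintervals to the $j$th smallest point. Then $\tau$ is close to the identity, and sample averages become integrals:
$$\frac1N\sum_{j=1}^N f(Y_j)=\int_0^1 f(\tau x)\,dx .$$
Clustering the sample with similarity $q$ is therefore exactly the same as clustering $[0,1]$ with similarity $q(\tau x,\tau y)$. Extending the result to new points uses $q(x,\tau y)$.

Both kernels are close to $q$ when $q$ is continuous. A measurable $q$ can be approximated by a continuous one, and the expected error involves only two sample points at a time. Finally, the algorithm sees points only through $q$, so any atomless state space can be relabeled as $[0,1]$.

## 3 Methods

We work under Assumptions 5.1 of BPS.

**Assumptions 3.1.** The set $\Omega\subset\mathbb R^d$ is bounded and Borel. The target $\pi$ and proposal $Q$ have Borel densities $\rho$ and $q$, with $0<c<\rho(y),\,q(x,y)<C<\infty$ for all $x,y\in\Omega$.

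The limiting Laplacian that BPS take from von Luxburg et al. (2008) is defined for symmetric similarities. We accordingly take $q$ symmetric; Remark A.5 treats the nonsymmetric case.

### 3.1 Run Chains

Fix a partition $\{\Omega_i\}_{i=1}^n$ with $w_i=\pi(\Omega_i)>0$, and set
$$\pi_i=\pi(\,\cdot\mid\Omega_i),\qquad \nu=\frac1n\sum_{i=1}^n\pi_i .$$
Note that $\pi\le n\nu$. Let $K_i$ be the Metropolis–Hastings kernel with proposal $Q$ and target $\pi_i$. From arbitrary starting points in their cells, the $n$ chains run independently and produce the list $X=(X_t^{(i)})_{0\le t\le T,\,1\le i\le n}$. Repeated states are kept. The subsample $Y_1,\dots,Y_N$ consists of $N$ entries of $X$, drawn uniformly without replacement.

### 3.2 Partition State Space

BPS describe the limiting class $\mathcal C$ only informally. The following definition covers both the algorithm and its limit. For a probability measure $m$ on $\Omega$, put
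$$d_m(x)=\int q(x,y)\,m(dy),\qquad h_m(x,y)=\frac{q(x,y)}{\sqrt{d_m(x)d_m(y)}},\qquad L_mf(x)=\int h_m(x,y)f(y)\,m(dy).$$
Then $c\le d_m\le C$ and $h_m\le C/c$. The operator $L_m$ is compact and self-adjoint on $L^2(m)$, and $I-L_m$ is the normalized Laplacian.

Let $\mathcal C(Q,m)$ be the set of partitions that can be obtained as follows.

1. Choose orthonormal eigenfunctions $f_1,\dots,f_n$ for the $n$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ of $L_m$. Define them at every $x\in\Omega$ by
$$f_i(x)=\lambda_i^{-1}L_mf_i(x).\tag{1}$$
2. Set $F=(f_1,\dots,f_n)$ and $Z=F/|F|$.
3. Choose centers $z_1,\dots,z_n\in\mathbb R^n$ that minimize the cost $\int\min_j|Z-z_j|^2\,dm$.
4. Assign each $x$ to a center nearest to $Z(x)$, breaking ties measurably.

Step 2 is well defined. Indeed, with $u=f/\sqrt{d_m}$,
$$\langle f,f-L_mf\rangle=\frac12\iint q(x,y)\,(u(x)-u(y))^2\,m(dx)\,m(dy).$$
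Hence $\lambda_1=1$ is simple and $f_1=\pm\sqrt{d_m}/\|\sqrt{d_m}\|$, so $|F|\ge\sqrt{c/C}$ everywhere.

The class is empty if $L_m$ has fewer than $n$ positive eigenvalues. For $m=\nu$ this means that an $n$th largest eigenvalue either does not exist or is zero, so that (1) is meaningless. Von Luxburg et al. (2008) exclude the same eigenvalue.

When $m$ is the empirical measure of the subsample, $L_m$ acts on the sample as the matrix $D^{-1/2}\widehat QD^{-1/2}$ of BPS, with unit eigenvectors $V^i[j]=f_i(Y_j)/\sqrt N$. Steps 1–4 are then their **DoSpectralClustering**, with two readings fixed.

- As in Pollard (1981) and Ben-David et al. (2006), $k$-means returns a global minimizer.
- The extension (1) is that of Bengio et al. (2003), which BPS say they follow. Their printed equation (15) omits the normalizations and so does not reproduce the sample embedding. Example 2 shows that it cannot be taken literally.

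We assume that the algorithm makes its choices measurably. If the class is empty, it may return any partition.

### 3.3 Estimate Weights

This step is needed only for Theorem 5.1. Let $p_i$ be a normal density, or a Student density with fixed degrees of freedom, matched to the first two moments of the $n_i$ stored points in $\Omega_i$. With $\theta_1,\dots,\theta_{n_i}$ drawn independently from $p_i$, the geometric bridge estimate used by BPS is
$$\hat c_i=\frac{n_i^{-1}\sum_{j:\,\theta_j\in\Omega_i}\sqrt{\rho(\theta_j)/p_i(\theta_j)}}{n_i^{-1}\sum_{x\in X\cap\Omega_i}\sqrt{p_i(x)/\rho(x)}} .$$
Their estimate of $\mu=\pi(\psi)$ is $\hat\mu=\sum_i\hat c_i\hat\mu_i/\sum_i\hat c_i$, where $\hat\mu_i$ is the average of $\psi$ along chain $i$.

## 4 Examples

The distance $d_\pi(\mathcal P,\mathcal P')$ is the probability that two independent draws from $\pi$ share a cell in exactly one of the two partitions. The following examples show that two slips in the printed text of BPS must be corrected for the theorem to hold. They are not used in the proof. In both, $\pi$ is uniform on $[0,1]$ and $\mathcal P$ consists of the two halves, so $n=2$ and $\nu=\pi$.

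### 4.1 Example 1: The Subsample Must Grow

Condition (22) of BPS does not state that $N\to\infty$. Let $\varphi$ take the values $-\frac12,-a,a,\frac12$ on the four quarters, where $0<a<\frac12$, and let $q(x,y)=1+\varphi(x)\varphi(y)$. Up to signs, $Z$ is proportional to $(1,\varphi/\|\varphi\|)$. For $a$ near $\frac12$ its values form two tight, well separated pairs, so $\mathcal C(Q,\nu)=\{\mathcal P\}$.

Take $N=2$ and $T\to\infty$. By Lemma A.1, with probability tending to $\frac14$ the two points lie in different quarters of the same half. Each embedded point is then its own center. The output separates those two quarters, so it is at distance at least $\frac18$ from $\mathcal P$.

### 4.2 Example 2: Why Normalize the Extension?

Let $q=B_{ab}/8$ on $\Omega_a\times\Omega_b$, where $B=\left(\begin{smallmatrix}1&3\\3&13\end{smallmatrix}\right)$. The remaining proposal mass leaves $\Omega$ and is rejected. Suppose $m$ gives the halves positive masses $p=(p_1,p_2)$, and write $P=\operatorname{diag}(p)$ and $D=\operatorname{diag}(Bp)$. On its range, $L_m$ has the positive definite matrix
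$$M=P^{1/2}D^{-1/2}BD^{-1/2}P^{1/2}=O\Lambda O^{\top},$$
with $O$ orthogonal and $\Lambda$ diagonal. On $\Omega_a$, the embedding $Z$ equals row $a$ of $O$. These rows are the centers, and $\mathcal C(Q,\nu)=\{\mathcal P\}$.

The printed extension has coordinates $\sqrt N\lambda_i^{-1}\sum_jV^i[j]\,q(x,Y_j)$. For $x\in\Omega_a$, its inner product with center $b$ is $\frac N8(BP^{1/2}M^{-1})_{ab}$. At $p=(\frac12,\frac12)$,
$$BP^{1/2}M^{-1}=\frac1{\sqrt2}\begin{pmatrix}-5&6\\-39&34\end{pmatrix}.$$
The centers are unit vectors, so for $p$ near $(\frac12,\frac12)$ every point goes to the second center. As $N\to\infty$, the printed formula thus returns a single cell with probability tending to one.

## 5 Convergence and Optimality

The proofs follow in the Supplementary Material. For completeness we first record Theorem 5.2 of BPS, which is a routine consequence of our first estimate.

**Theorem 5.1 (Consistency).** *Under Assumptions 3.1, let $\psi$ be bounded. Keep the earlier stages of the algorithm fixed and let the length $T$ of the last run tend to infinity. Then $\hat\mu\to\mu$ almost surely.*

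The main result is the following.

**Theorem 5.2 (Convergence of Partitions).** *Under Assumptions 3.1, suppose that $\mathcal C(Q,\nu)$ is nonempty. Let $N(k)\to\infty$ with $N(k)\le n(T(k)+1)$. Let $\mathcal P_k$ be the partition computed from $N(k)$ subsampled points of a run of length $T(k)$. Then for every $\epsilon>0$,*
$$\lim_{k\to\infty}\mathbb P\Big[\inf_{\mathcal P'\in\mathcal C(Q,\nu)}d_\pi(\mathcal P_k,\mathcal P')>\epsilon\Big]=0 .$$
*In particular, if $\mathcal C(Q,\nu)$ has a single element $\mathcal P$ up to null sets, then $d_\pi(\mathcal P_k,\mathcal P)\to0$ in probability.*

The last sentence is Theorem 5.3 of BPS, with the two corrections of Section 4 and without the hypothesis $N^{2+2\gamma}/T\to0$. Our upper bound on $N$ says only that the subsample fits in the list, so one may cluster the entire output.

## Supplementary Material

Besides basic measure theory, the proof of Theorem 5.2 uses three textbook facts. We write $\|\alpha-\beta\|_{TV}=\sup_A|\alpha(A)-\beta(A)|$.

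- **Doeblin's bound** (Meyn and Tweedie, 1993, Chapter 16). If $K$ has stationary law $\alpha$ and $K(x,\cdot)\ge\kappa\alpha$ for all $x$, then $\|K^t(x,\cdot)-\alpha\|_{TV}\le(1-\kappa)^t$.
- **Isomorphism theorem** (Kechris, 1995, Theorem 17.41). An atomless probability measure on a Borel subset of $\mathbb R^d$ is carried to Lebesgue measure by some Borel isomorphism onto $[0,1]$.
- **Compact operators.** An operator with a square-integrable kernel is compact, and its norm is at most the $L^2$ norm of the kernel. For compact self-adjoint $A,A'$, Weyl's inequality gives $|\lambda_i(A)-\lambda_i(A')|\le\|A-A'\|$. Here $\lambda_i$ is the $i$th largest positive eigenvalue, or $0$ if there is none.

### A. Proof of Theorem 5.2

Put $\kappa=(c/C)\min_iw_i$ and $r=1-\kappa$. The first lemma is all that we use about the chains.

**Lemma A.1 (Two points).** *The law of $(Y_1,Y_2)$ is within $5/(\kappa(T+1))$ of $\nu\otimes\nu$ in total variation.*

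*Proof.* For $x,y\in\Omega_i$, an accepted move from $x$ to $y$ has density
$$\min\{q(x,y),\ \rho(y)q(y,x)/\rho(x)\}\ge(c/C)\rho(y).$$
So $K_i(x,\cdot)\ge\kappa\pi_i$. Apply Doeblin's bound, together with independence if $i\ne j$ and the Markov property if $i=j$. This gives
$$\big\|\operatorname{Law}(X_s^{(i)},X_t^{(j)})-\pi_i\otimes\pi_j\big\|_{TV}\le r^s+r^t+r^{|t-s|}.\tag{2}$$
Average over independent uniform indices $(i,s)$ and $(j,t)$. The measures $\pi_i\otimes\pi_j$ average to $\nu\otimes\nu$, and the right side averages to at most $4/(\kappa(T+1))$. Requiring the indices to be distinct changes their law by at most $1/(T+1)$. ∎

The conclusion of Lemma A.1, Steps 1–4 and $d_\pi$ are unchanged when the points are relabeled by a Borel isomorphism. Since $\nu$ has no atoms, **we assume for the rest of Section A that $\Omega=[0,1]$ and that $\nu$ is Lebesgue measure.** The function $q$ is carried along, and remains Borel, symmetric and between $c$ and $C$.

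Let $m_k$ be the empirical measure of the subsample and $G_k$ its distribution function. Let $\tau_kx$ be the $\lceil N(k)x\rceil$th smallest point of the subsample, with $\tau_k0$ the smallest. Then $\tau_k$ carries $\nu$ to $m_k$.

**Lemma A.2 (Sorting).** *As $k\to\infty$,*
$$\mathbb E\iint\Big(|q(\tau_kx,\tau_ky)-q(x,y)|+|q(x,\tau_ky)-q(x,y)|\Big)\,dx\,dy\to0 .$$

*Proof.* Let $W=(U,V)$ be uniform on $[0,1]^2$ and independent of the sample. The pair $(\tau_kU,\tau_kV)$ consists of two draws with replacement from the subsample. By Lemma A.1, its law is within
$$\delta_k=\frac1{N(k)}+\frac5{\kappa(T(k)+1)}$$
of $\nu\otimes\nu$, and $\delta_k\to0$. The same bound holds for $(U,\tau_kV)$, whose coordinates are independent. Let $W_k$ denote either pair.

We first show that $W_k\to W$ in probability. We have
$$\mathbb E\,G_k(t)=\mathbb P[\tau_kU\le t]\ge t-\delta_k,\qquad \mathbb E\,G_k(t)^2=\mathbb P[\tau_kU\le t,\ \tau_kV\le t]\le t^2+\delta_k .$$
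Hence $\mathbb E(G_k(t)-t)^2\le3\delta_k$. Computing the area between the graph of $G_k$ and the diagonal in two ways,
$$\mathbb E|\tau_kU-U|=\mathbb E\int_0^1|G_k(t)-t|\,dt\le\sqrt{3\delta_k}\to0 .$$

Now fix $\eta>0$ and a continuous $g:[0,1]^2\to[0,C]$ with $\iint|q-g|\le\eta$. The total variation bound gives $\mathbb E|q(W_k)-g(W_k)|\le\eta+C\delta_k$. Therefore
$$\mathbb E|q(W_k)-q(W)|\le2\eta+C\delta_k+\mathbb E|g(W_k)-g(W)| .$$
The right side tends to $2\eta$, and $\eta$ is arbitrary. ∎

The remaining two lemmas are deterministic.

**Lemma A.3 (No ties).** *Let $Z$ be obtained from any $m$ by Steps 1 and 2. Optimal centers exist. Any optimal centers lie in the closed unit ball, and for $m$-almost every $x$ exactly one of them is nearest to $Z(x)$.*

*Proof.* The cost is continuous, and it does not increase when the centers are projected onto the unit ball. So a minimizer exists.

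The $f_i$ are linearly independent, so the support of the law of $Z$ spans $\mathbb R^n$ and has at least $n$ points. The cost of any $n-1$ centers can thus be strictly lowered by adding a new center from this support. It follows that optimal centers are distinct, and that every cell $S_i$ has positive mass however ties are broken. Moreover,
$$\int_{S_i}(Z-z_i)\,dm=0,\tag{3}$$
since otherwise moving $z_i$ to the mean of its cell would lower the cost. In particular $|z_i|\le1$.

For $i\neq j$, let $E$ be the set where $z_i$ and $z_j$ are both nearest. Give $E$ first to $i$ and then to $j$, leaving the other assignments unchanged. Subtracting the resulting instances of (3) yields
$$\int_E(Z-z_i)\,dm=0=\int_E(Z-z_j)\,dm .$$
Hence $m(E)(z_i-z_j)=0$, and so $m(E)=0$. ∎

**Lemma A.4 (Continuity).** *Let $\tau_k:[0,1]\to[0,1]$ be Borel maps carrying $\nu$ to measures $m_k$. Suppose that*
$$q(\tau_kx,\tau_ky)\to q(x,y)\quad\text{and}\quad q(x,\tau_ky)\to q(x,y)\qquad\text{for almost every }(x,y).\tag{4}$$
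*If $\mathcal C(Q,\nu)$ is nonempty, then so is $\mathcal C(Q,m_k)$ for large $k$. For any choice of $\mathcal P_k\in\mathcal C(Q,m_k)$, the $d_\pi$-distance from $\mathcal P_k$ to $\mathcal C(Q,\nu)$ tends to zero.*

*Proof.* Objects built from $m_k$ carry a subscript $k$, and those built from $\nu$ carry none.

*Operators.* We have $d_k(x)=\int q(x,\tau_ky)\,dy$. By (4), Fubini's theorem and bounded convergence, both $d_k(x)$ and $d_k(\tau_kx)$ tend to $d(x)$ almost everywhere. The degrees lie in $[c,C]$, so the kernels
$$h_k(\tau_kx,\tau_ky)\qquad\text{and}\qquad h_k(x,\tau_ky)$$
tend to $h(x,y)$ boundedly and almost everywhere. Let $A_k$ and $B_k$, respectively, be the operators on $L^2(\nu)$ with these kernels. Both converge to $L$ in norm.

The map $J_kf=f\circ\tau_k$ is an isometry from $L^2(m_k)$ into $L^2(\nu)$, and $A_k=J_kL_kJ_k^*$. So $A_k$ and $L_k$ have the same nonzero eigenvalues, with multiplicity. Weyl's inequality gives $\lambda_{k,i}\to\lambda_i>0$ for $i\le n$. Thus $\mathcal C(Q,m_k)$ is eventually nonempty.

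It now suffices to show that every subsequence of $(\mathcal P_k)$ has a further subsequence converging to an element of $\mathcal C(Q,\nu)$. We pass to subsequences without changing notation.

*Eigenfunctions.* Let $f_{k,i}$ be the eigenfunctions used for $\mathcal P_k$. The functions $g_{k,i}=f_{k,i}\circ\tau_k$, $i\le n$, are orthonormal in $L^2(\nu)$. Equation (1), evaluated at $\tau_kx$ and at $x$, reads
$$g_{k,i}=\lambda_{k,i}^{-1}A_kg_{k,i},\qquad f_{k,i}=\lambda_{k,i}^{-1}B_kg_{k,i}.$$
Both right sides equal $\lambda_i^{-1}Lg_{k,i}+o(1)$ in $L^2(\nu)$. Since $L$ is compact, along a subsequence $g_{k,i}$ and $f_{k,i}$ converge to the same limit $f_i$, in $L^2(\nu)$ and almost everywhere. The $f_i$ are orthonormal and satisfy $Lf_i=\lambda_if_i$, so they are a valid choice in Step 1 for $\nu$. As $F$ does not vanish,
$$Z_k\circ\tau_k\to Z\quad\text{and}\quad Z_k\to Z\qquad\text{almost everywhere.}\tag{5}$$

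*Centers.* The centers used for $\mathcal P_k$ are bounded by Lemma A.3, so we may assume that $z_{k,j}\to z_j$ for each $j$. Their optimality says that, for any $z'_1,\dots,z'_n$,
$$\int\min_j|Z_k(\tau_kx)-z_{k,j}|^2\,dx\le\int\min_j|Z_k(\tau_kx)-z'_j|^2\,dx .$$
By (5) and bounded convergence, the inequality passes to the limit. So $z_1,\dots,z_n$ are optimal for $Z$ and define a partition $\mathcal P'\in\mathcal C(Q,\nu)$.

*Cells.* Let $\sigma_k(x)$ and $\sigma(x)$ be the labels of $x$ in $\mathcal P_k$ and $\mathcal P'$. For almost every $x$, Lemma A.3 shows that $Z(x)$ is strictly closer to $z_{\sigma(x)}$ than to any other center. By (5) and the convergence of the centers, $\sigma_k(x)=\sigma(x)$ for all large $k$, for almost every $x$. Therefore
$$d_\pi(\mathcal P_k,\mathcal P')\le2\,\pi(\sigma_k\ne\sigma)\le2n\,\nu(\sigma_k\ne\sigma)\to0 .\qquad∎$$

**Proof of Theorem 5.2.** Every subsequence has a further subsequence along which the expectations in Lemma A.2 are summable. Along it, (4) holds almost surely, by Tonelli's theorem. By Lemma A.4, the distance from $\mathcal P_k$ to $\mathcal C(Q,\nu)$ then tends to zero almost surely along that subsequence. This implies convergence in probability of the whole sequence. ∎

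**Remark A.5 (Nonsymmetric proposals).** Without symmetry the eigenvectors may be complex, and the algorithm need not be defined. Suppose, however, that $L_\nu$ has algebraically simple real eigenvalues $\lambda_1>\dots>\lambda_n>0$, and that the rest of its spectrum has real part less than $\lambda_n$. Order eigenvalues by real part and use real unit right eigenfunctions in Step 1. Theorem 5.2 then still holds, because symmetry entered in only three places.

- *Weyl's inequality.* Under norm convergence the spectrum is upper semicontinuous, and the total algebraic multiplicity near an isolated eigenvalue is eventually constant (Kato, 1976, Section IV.3). So $A_k$ eventually has one simple eigenvalue near each $\lambda_i$, and these are its leading eigenvalues. They are real because nonreal eigenvalues come in conjugate pairs.
- *Linear independence of the $f_i$.* This holds because the eigenvalues are distinct.
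- *The lower bound on $|F|$.* The operator $L_m$ is similar to the Markov operator with bounded kernel $q(x,y)/d_m(x)$. Its leading eigenvalue is therefore $1$, with eigenfunction $\sqrt{d_m}$.

### B. Proof of Theorem 5.1

We return to the original space $\Omega\subset\mathbb R^d$ and condition on the earlier stages. This fixes the partition and finitely many stored points, which do not affect limits of averages.

For bounded $g$, inequality (2) shows that the average of $g$ along chain $i$ differs from $\pi_i(g)$ with mean square error $O(1/T)$. Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence along square values of $T$. Boundedness extends this to all $T$.

In particular $\hat\mu_i\to\pi_i(\psi)$, and the empirical moments converge to those of $\pi_i$, whose covariance is nonsingular. So $p_i$ converges uniformly on $\Omega$ to a density $p_i^*$ that is bounded above and away from zero there. Put $b_i=\int_{\Omega_i}\sqrt{\rho\,p_i^*}>0$. The denominator of $\hat c_i$ tends to $\pi_i(\sqrt{p_i^*/\rho})=b_i/w_i$.

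Given the chains, the numerator is an average of $n_i\ge T$ independent terms. These are bounded uniformly for large $T$, and their mean $\int_{\Omega_i}\sqrt{\rho\,p_i}$ tends to $b_i$. The fourth central moment of the average is $O(T^{-2})$, so the numerator tends to $b_i$ almost surely by the Borel–Cantelli lemma. Hence $\hat c_i\to w_i$ and $\hat\mu\to\sum_iw_i\pi_i(\psi)=\mu$. ∎
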